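\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{url}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\opn}[1]{\Vert#1\Vert_{\mathrm{op}}}
\newcommand{\frn}[1]{\Vert#1\Vert_{\mathrm{F}}}
\newcommand{\iprods}[1]{\langle#1\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\xopt}{x^{\star}}
\newcommand{\Eproof}{\hfill$\square$}

\begin{document}
\mainmatter

\title{Dimension-free self-concordant-like bounds for spectral lifts of quasi-self-concordant functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Self-concordant-like bounds for spectral functions}
\institute{}
\maketitle

\begin{abstract}
We determine how self-concordant-like inequalities pass from a symmetric convex function on $\R^n$ to the same function of the eigenvalues of a Hermitian matrix.
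If the vector function is $M$-quasi-self-concordant in a normalized symmetric norm, then the matrix function is $27M$-self-concordant-like in the corresponding unitarily invariant norm, for every $n$.
If the vector function is only self-concordant-like in the $\ell_p$-norm, the worst-case loss has exact order $\max\{1,n^{1/2-1/p}\}$.
We apply the first result, with the $\ell_\infty$-norm, to composite problems in $d$ variables that have a solution within operator-norm distance $R$ of the starting point.
Relative accuracy $\varepsilon$ then takes $O((1+MR)\ln(1/\varepsilon))$ proximal-Newton steps over an operator-norm ball, regardless of the matrix size and the condition number.
Given also a bound on the objective near the solution, which enters logarithmically, $\tilde O(1+\min\{n,d\}^{1/3}(MR)^{2/3})$ steps over Euclidean balls suffice.
\end{abstract}

\section{Introduction}\label{sec:intro}
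Our subject is the composite convex problem whose smooth part depends on the eigenvalues of a matrix:
\begin{equation}\label{eq:problem}
F^{\star}:=\min_{x\in\R^d}\big\{F(x):=f(x)+g(x)\big\},\qquad f(x):=\psi\big(\lambda(B+\Ac x)\big).
\end{equation}
Here $\Ac x:=\sum_{i=1}^dx_iA_i$, the matrices $B,A_1,\dots,A_d$ are Hermitian of size $n$, and $\lambda(\cdot)$ is the vector of eigenvalues.
The loss $\psi$ is smooth, convex and symmetric (invariant under permutations), and $g$ is proper, closed and convex.
Diagonal matrices give logistic regression, soft maxima and geometric programs.
General matrices give smoothed eigenvalue and matrix-norm minimization, and the fitting of quantum Gibbs states.

In the diagonal case, Newton-type methods have guarantees that involve no condition number.
These guarantees rest on one of two third-order inequalities.

\begin{definition}\label{de:scl}
Let $f$ be a convex $\mathcal{C}^3$ function on a finite-dimensional space with a norm $\norm{\cdot}$.
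It is \emph{$M$-self-concordant-like} if
\begin{equation}\label{eq:scl}
\vert D^3f(x)[v,v,v]\vert\le M\norm{v}\,D^2f(x)[v,v]\qquad\text{for all }x,v,
\end{equation}
and \emph{$M$-quasi-self-concordant} if
\begin{equation}\label{eq:qsc}
\vert D^3f(x)[v,v,w]\vert\le M\norm{w}\,D^2f(x)[v,v]\qquad\text{for all }x,v,w.
\end{equation}
\end{definition}

Condition \eqref{eq:scl} goes back to Bach \cite{Bach}.
Tran-Dinh, Li and Cevher \cite{TLC} based a composite minimization framework on it, and verified it for the multinomial logistic loss.
Most later work uses the stronger condition \eqref{eq:qsc}, which makes the Hessian stable on balls of radius $1/M$.
The logistic, exponential and soft-max losses satisfy \eqref{eq:qsc} in the $\ell_\infty$-norm, which is why their constants do not grow with the number of samples.

Does this theory survive when the matrices do not commute?
Condition \eqref{eq:qsc} does not: it fails, with every constant, for $2\times2$ matrices (Example \ref{ex:unstable}).
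We show that condition \eqref{eq:scl} does, and in the operator norm.
The norm matters, since the Frobenius norm can be $\sqrt n$ times larger, and $n$ is exponential in the number of particles in quantum models.

\medskip
\noindent\textbf{Contributions.} We obtain three results.
\begin{enumerate}
\item We prove a transfer principle for all symmetric functions, separable or not.
If $\psi$ satisfies \eqref{eq:qsc} in a normalized symmetric norm, then $\psi\circ\lambda$ satisfies \eqref{eq:scl} in the corresponding matrix norm, with $M$ multiplied by at most $27$ (Theorem \ref{th:transfer}).

\item We determine the loss when $\psi$ satisfies only \eqref{eq:scl}.
For the $\ell_p$-norms it has exact order $\max\{1,n^{1/2-1/p}\}$ (Theorem \ref{th:weak}).
In the operator norm, therefore, the hypothesis of the transfer principle cannot be weakened to \eqref{eq:scl}.

\item We derive complexity bounds for \eqref{eq:problem} when $\psi$ satisfies \eqref{eq:qsc} in the $\ell_\infty$-norm and an operator-norm bound $R$ on the distance to a solution is known.
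One method converges linearly at a rate that depends only on $MR$ (Theorem \ref{th:basic}).
A second, which also needs a bound on $F$ near the solution, takes $\tilde O(1+\min\{n,d\}^{1/3}(MR)^{2/3})$ steps over Euclidean balls (Theorem \ref{th:fast}).
\end{enumerate}

\noindent\textbf{Relation to prior work.}
Convexity passes from $\psi$ to $\psi\circ\lambda$ by Davis's theorem \cite{Davis}, and the derivatives of $\psi\circ\lambda$ are studied in \cite{LS,Sendov,Sylvester}.
Standard self-concordance of separable spectral functions is treated in \cite{PS,FT,CKV}.
That property measures the direction in the Hessian norm, and does not give operator-norm bounds.

Two special cases of Theorem \ref{th:transfer} are accessible from earlier work.
For the log-partition function $\ln\tr e^X$, the inequality was stated by Li and Cevher \cite{LC}, and it follows from Stahl's proof of the BMV conjecture \cite{Stahl}.
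For trace functions $\tr\varphi(X)$, Hein\"avaara \cite{H1,H2} proved that the third derivative in a positive semidefinite direction is nonnegative when $\varphi'''\ge0$.
The separable case of Theorem \ref{th:transfer} can be deduced by applying his result to the directions $\opn{U}I\pm U$.
Our splitting of the spectrum in Lemma \ref{le:cut} is in the spirit of that work and of higher-order spectral shift functions \cite{PSS}.
To our knowledge, the theorem for general symmetric functions and the sharp bounds of Theorem \ref{th:weak} are new.

For vector losses, trust-region methods converge linearly at a rate governed by $MR$ \cite{CMTV,KSJ}.
In Euclidean norms, acceleration reduces this to $(MR)^{2/3}$ \cite{Ball,Doikov}.
In the $\ell_\infty$-norm, methods based on linear systems pay a factor $n^{1/3}$ \cite{ABS} or $d^{1/3}$ \cite{JLS,ENV}.
The analyses in \cite{KSJ,Ball,Doikov} use Hessian stability, so they do not apply to \eqref{eq:problem}.
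Our basic step follows \cite{KSJ,DN}, our outer loop is the contracting proximal scheme of \cite{Doikov}, and our rounding procedure is a matrix version of \cite{CCLY}.
We prove all three in the form needed here.
Interior-point methods, by comparison, pay the square root of a barrier parameter; see \cite{SZ} for recent barriers for semidefinite programs.

\medskip
\noindent\textbf{Paper organization.}
Section \ref{sec:prelim} fixes the notation.
Section \ref{sec:transfer} states the transfer theorems, and Section \ref{sec:alg} gives the algorithms.
Section \ref{sec:app} treats three applications.
The proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic definitions}
Throughout, $n\ge2$.
A \emph{symmetric norm} on $\R^n$ is invariant under permutations and sign changes.
We always normalize it by $\norm{e_1}=1$, so that $\norm{v}_\infty\le\norm{v}\le\norm{v}_1$.
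For a Hermitian matrix we put $\norm{U}:=\norm{\lambda(U)}$.
The $\ell_p$-norm gives the Schatten $p$-norm, with $\frn{\cdot}$ for $p=2$ and $\opn{\cdot}$ for $p=\infty$.
If $u$ is the diagonal of $U$ in any orthonormal basis, then $\norm{u}\le\norm{U}$ by Schur's majorization theorem \cite{Bhatia}.

We write $\Psi:=\psi\circ\lambda$.
We abbreviate $D^kf(x)[v,\dots,v]$ to $D^kf(x)[v]$, and write $\vert v\vert_x:=(D^2f(x)[v])^{1/2}$ for the local seminorm.
Real symmetric matrices are a special case of Hermitian ones.
A rectangular matrix $Z$ is handled through its dilation $\left(\begin{smallmatrix}0&Z\\Z^*&0\end{smallmatrix}\right)$, which has the same operator norm.

\subsection{Quadratic models}
Our algorithms use \eqref{eq:scl} only through the following known bounds \cite{Bach,TLC}.
They come from integrating $\vert\phi'''\vert\le r\phi''$ for $\phi(t):=f(x+tv)$.

\begin{lemma}\label{le:model}
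Let $f$ satisfy \eqref{eq:scl}, and put $r:=M\norm{v}$ and $\omega(t):=(e^t-t-1)/t^2$. Then
\[
\omega(-r)\vert v\vert_x^2\le f(x+v)-f(x)-\iprods{\nabla f(x),v}\le\omega(r)\vert v\vert_x^2 .
\]
In particular, if $r\le1$, the middle term lies between $\frac13\vert v\vert_x^2$ and $\vert v\vert_x^2$.
\end{lemma}

\section{Our transfer principle}\label{sec:transfer}

\subsection{Quasi-self-concordant losses}
The following theorem is our main result.

\begin{theorem}\label{th:transfer}
Let $\psi:\R^n\to\R$ be symmetric and $M$-quasi-self-concordant in a symmetric norm $\norm{\cdot}$.
Then $\Psi$ is convex and $\mathcal{C}^3$, and for all Hermitian $X,U$,
\begin{equation}\label{eq:main}
\vert D^3\Psi(X)[U]\vert\le C\,M\norm{U}\,D^2\Psi(X)[U]
\end{equation}
with $C=27$.
For the $\ell_\infty$-norm, \eqref{eq:main} holds in the operator norm with $C=15$.
If $\psi(y)=\sum_i\varphi(y_i)$ with $\varphi$ convex, $\mathcal{C}^3$ and $\vert\varphi'''\vert\le M\varphi''$, it holds in the operator norm with $C=3$.
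\end{theorem}

The difficult part of $D^3\Psi$ is a sum of products $U_{ij}U_{jk}U_{ki}$ over triples of eigenvalues.
Taking absolute values in this sum destroys the cancellation on which an operator-norm bound depends.
We instead interpolate the partial derivatives of $\psi$ piecewise linearly across the spectrum.
Each corner of the interpolant contributes quadratic forms in two diagonal blocks of the direction, and these are controlled by its operator norm.
The size of each corner is bounded by an identity among three divided differences, which holds without separability.

Theorem \ref{th:transfer} places problem \eqref{eq:problem} in the class of \cite{TLC}.
For the $\ell_\infty$-norm, $f$ is self-concordant-like in the Euclidean norm with constant $15M\max_{\norm{x}_2=1}\opn{\Ac x}$.
For diagonal matrices this maximum is the largest norm of a data vector, as in logistic regression.
The descent estimate for the analytic step-size in \cite[Lemma 2]{TLC} uses only the upper bound of Lemma \ref{le:model}.
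It therefore holds for \eqref{eq:problem} with $r_k=15M\opn{\Ac d^k}$, where $d^k$ is the search direction.

The conclusion of Theorem \ref{th:transfer} cannot be strengthened to \eqref{eq:qsc}.

\begin{example}\label{ex:unstable}
Take $\varphi=\ln\cosh$ and $X=\left(\begin{smallmatrix}x_1&x_2\\x_2&-x_1\end{smallmatrix}\right)$, so that $\Psi(X)=2\ln\cosh\norm{x}_2$.
The second derivative in $x_1$ is at most $8e^{-2r}$ at $x=(r,0)$, and at least $(1+r^2)^{-3/2}$ at $x=(r,1)$.
Condition \eqref{eq:qsc} would bound the ratio of these numbers uniformly in $r$.
Thus the equivalence of \eqref{eq:scl} and \eqref{eq:qsc} stated in \cite[Theorem 3]{TLC} does not hold, and we do not use it.
\end{example}

\subsection{Self-concordant-like losses}
The next theorem describes what remains when $\psi$ satisfies only \eqref{eq:scl}.

\begin{theorem}\label{th:weak}
\begin{itemize}
\item[$\mathrm{a)}$] There is an absolute constant $C$ with the following property.
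If $\psi:\R^n\to\R$ is symmetric and $M$-self-concordant-like in a symmetric norm, then
\[
\vert D^3\Psi(X)[U]\vert\le C\,M\max\{\norm{U},\frn{U}\}\,D^2\Psi(X)[U].
\]
\item[$\mathrm{b)}$] For every $n\ge2$ there are $M>0$, a symmetric $\psi$ that is $M$-self-concordant-like in the $\ell_\infty$-norm, and real symmetric $X,U$ with
\[
D^3\Psi(X)[U]\ge\tfrac1{10}M\frn{U}\,D^2\Psi(X)[U]>0 .
\]
Here $U$ is twice an orthogonal projection of rank $\lfloor n/2\rfloor$.
\end{itemize}
Consequently, for $1\le p\le\infty$, the worst-case factor lost in passing \eqref{eq:scl} from the $\ell_p$-norm to the Schatten $p$-norm is $\max\{1,n^{1/2-1/p}\}$, up to absolute constants.
\end{theorem}

\section{Our proximal-Newton framework}\label{sec:alg}
In this section, $\psi$ is symmetric and $M$-quasi-self-concordant in the $\ell_\infty$-norm, and $A_1,\dots,A_d$ are linearly independent.
We are given $x^0\in\dom g$ and $R>0$ such that some solution $\xopt$ of \eqref{eq:problem} satisfies $\opn{\Ac(\xopt-x^0)}\le R$.
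By Theorem \ref{th:transfer}, $f$ is $M_f$-self-concordant-like in the norm $\opn{\Ac x}$, with $M_f:=15M$.
For trace functions we may take $M_f:=3M$.
We count \emph{proximal-Newton steps}: each evaluates one gradient and one Hessian of $f$, and solves one subproblem of the form \eqref{eq:sub} exactly.

\subsection{Proximal-Newton algorithm}

\begin{algorithm}[!ht]\caption{(Proximal-Newton algorithm on a compact convex set)}\label{alg:basic}
\begin{algorithmic}
\STATE {\bfseries Initialization:} Take a compact convex set $\Omega\ni x^0$ and a step-size $\tau\in(0,1]$.
\FOR{$k=0,1,\dots$}
\STATE 1. Compute a solution $s^k$ of
\begin{equation}\label{eq:sub}
\min_{s\in\Omega}\big\{\iprods{\nabla f(x^k),s-x^k}+\tau\vert s-x^k\vert_{x^k}^2+g(s)\big\}.
\end{equation}
\STATE 2. Set $x^{k+1}:=x^k+\tau(s^k-x^k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{le:basic}
Let $f$ be any $L$-self-concordant-like function in a norm $\norm{\cdot}$, and suppose that $\tau L\norm{x-y}\le1$ for all $x,y\in\Omega$.
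Then Algorithm \ref{alg:basic} satisfies
\[
F(x^k)-\min_\Omega F\le(1-\tau/3)^k\big(F(x^0)-\min_\Omega F\big).
\]
\end{lemma}

Combining this lemma with Theorem \ref{th:transfer} gives a rate in which neither $n$ nor $d$ appears.

\begin{theorem}\label{th:basic}
Under the assumptions of this section, run Algorithm \ref{alg:basic} with $\Omega:=\{x:\opn{\Ac(x-x^0)}\le R\}$ and $\tau:=(1+2M_fR)^{-1}$.
For $\varepsilon\in(0,1)$, we have $F(x^k)-F^\star\le\varepsilon(F(x^0)-F^\star)$ whenever $k\ge3(1+2M_fR)\ln(1/\varepsilon)$.
\end{theorem}

\subsection{Accelerated proximal-Newton algorithm}
The subproblems in Theorem \ref{th:basic} carry a semidefinite constraint.
To avoid it, we approximate $\opn{\Ac x}$ by a Euclidean norm.
Start from $Z_0:=I/n$, and for $t=0,\dots,T-1$, where $T:=\lceil\log_2n\rceil$, compute
\begin{equation}\label{eq:round}
\begin{gathered}
(Q_t)_{ij}:=\operatorname{Re}\tr(Z_tA_iA_j),\qquad
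S_t:=\frac1{d+1}\Big(I+\sum_{i,j}(Q_t^{-1})_{ij}A_iA_j\Big),\\
Z_{t+1}:=\exp(\ln Z_t+\ln S_t).
\end{gathered}
\end{equation}

\begin{lemma}\label{le:round}
The matrix $Q:=\frac{2(d+1)}T\sum_{t<T}Q_t$ satisfies $\opn{\Ac x}^2\le x^TQx\le2(d+1)\opn{\Ac x}^2$ for all $x\in\R^d$.
\end{lemma}

Put $\nu:=\min\{n,2d+2\}$.
Let $\vert x\vert:=\frn{\Ac x}$ if $\nu=n$, and $\vert x\vert:=(x^TQx)^{1/2}$ otherwise.
In both cases $\opn{\Ac x}\le\vert x\vert\le\sqrt\nu\opn{\Ac x}$.
Define $\rho:=\sqrt\nu R$ and $\chi:=\max\{8,M_f\rho\}$.
We assume that we know a finite number $V$ with
\begin{equation}\label{eq:V}
F(x)-F^\star\le V\qquad\text{for all }x\in\dom g\text{ with }\vert x-\xopt\vert\le2\rho .
\end{equation}

\begin{algorithm}[!ht]\caption{(Accelerated proximal-Newton algorithm)}\label{alg:fast}
\begin{algorithmic}
\STATE {\bfseries Initialization:} Take $\varepsilon\in(0,V]$. Set $v^0:=x^0$, $\gamma:=\chi^{-2/3}$, $r_0:=\rho\chi^{-1/3}$ and $t_k:=\frac{\rho^2}{2V}(1-\gamma)^{-k}$. Let $K$ be the first index with $t_K\ge2\rho^2/\varepsilon$, and set $\ell:=\ln(75K^2V/\varepsilon)$.
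\FOR{$k=0$ {\bfseries to} $K-1$}
\STATE 1. Define $P_k(v):=\big[t_{k+1}f(\gamma v+(1-\gamma)x^k)+\frac12\vert v-v^k\vert^2\big]+\gamma t_{k+1}g(v)$, with the bracket as its smooth part.
\STATE 2. For $r=r_0,2r_0,4r_0,\dots$, apply $\lceil6\ell r/r_0\rceil$ steps of Algorithm \ref{alg:basic} to $P_k$, starting at $v^k$, with $\Omega:=\{v:\vert v-v^k\vert\le r\}$ and $\tau:=r_0/(2r)$. Stop at the first $r$ for which the output $v$ satisfies $\vert v-v^k\vert\le r/2$.
\STATE 3. Set $v^{k+1}:=v$ and $x^{k+1}:=\gamma v^{k+1}+(1-\gamma)x^k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:fast}
Under the assumptions of this section and \eqref{eq:V}, Algorithm \ref{alg:fast} returns $x^K$ with $F(x^K)-F^\star\le\varepsilon$.
The number of proximal-Newton steps is
\[
O\Big(\big(1+\min\{n,d\}^{1/3}(MR)^{2/3}\big)\ln^2(\chi V/\varepsilon)\Big).
\]
\end{theorem}

When $g=0$, each step is an ordinary Euclidean trust-region problem in $d$ variables.
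If, in addition, $\psi$ is $G$-Lipschitz in the $\ell_\infty$-norm, then $V=2G\rho$ satisfies \eqref{eq:V}.
For losses of exponential growth, $\ln V$ can be of order $M\rho$, and Theorem \ref{th:basic} then gives the better count.

\section{Applications}\label{sec:app}

\subsection{Sparse matrix logistic regression}
Consider
\[
\min_x\big\{n^{-1}\tr\ln\big(I+e^{B+\Ac x}\big)-\iprods{b,x}+\eta\norm{x}_1\big\},\qquad\eta\ge0 .
\]
For diagonal matrices this is sparse logistic regression.
In general it fits a Fermi--Dirac state to prescribed moments.
Here $M_f=3$.
Suppose that the $A_i$ are linearly independent with $\opn{A_i}\le1$, and that a solution with $\norm{\xopt-x^0}_1\le R$ exists.
Theorem \ref{th:basic} then gives relative accuracy $\varepsilon$ in $\lceil3(1+6R)\ln(1/\varepsilon)\rceil$ steps.
For distinct Pauli strings on $q$ qubits we have $\frn{\Ac x}=2^{q/2}\norm{x}_2$, so the corresponding Frobenius-norm estimate is exponential in $q$.

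\subsection{Smoothing unitarily invariant norms}
Let $\norm{y}=\max_{z\in\mathcal{Z}}\iprods{z,y}$ be a polyhedral symmetric norm, where the finite set $\mathcal{Z}$ is invariant under permutations and sign changes.
Examples are the Ky Fan and ordered weighted norms.
Put $\psi(y):=\mu\ln\sum_{z\in\mathcal{Z}}e^{\iprods{z,y}/\mu}$.
Its second and third derivatives are central moments of a Gibbs distribution on $\mathcal{Z}$, and so $\psi$ is $(2/\mu)$-quasi-self-concordant in $\norm{\cdot}$.
By Theorem \ref{th:transfer}, $\Psi$ is $(54/\mu)$-self-concordant-like in the matrix norm $\norm{\cdot}$.
It approximates that same norm within $\mu\ln\vert\mathcal{Z}\vert$.

\subsection{Operator-norm approximation}
The next corollary needs only the log-partition case of Theorem \ref{th:transfer}.
It extends the $\tilde O(d^{1/3}\varepsilon^{-2/3})$ bound for $\ell_\infty$-regression \cite{JLS} to matrices.

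\begin{corollary}\label{co:op}
Let $B\ne0$ and $A_1,\dots,A_d$ be $n_1\times n_2$ matrices, with the $A_i$ linearly independent, and let $n:=n_1+n_2$ and $\varepsilon\in(0,1)$.
After the preprocessing \eqref{eq:round}, one can find $x$ with
\[
\opn{B+\Ac x}\le\min_y\opn{B+\Ac y}+\varepsilon\opn{B}
\]
by solving $\tilde O(d^{1/3}\varepsilon^{-2/3})$ Euclidean trust-region problems in $d$ variables.
The notation $\tilde O$ hides powers of $\ln(nd/\varepsilon)$.
\end{corollary}

\section{Conclusions}
Passing to matrices destroys Hessian stability, but every symmetric quasi-self-concordant loss keeps the self-concordant-like inequality, in its own norm and with an absolute constant.
This is enough for linear convergence without a condition number, and for acceleration.
Under the weaker hypothesis \eqref{eq:scl}, a dimension-free transfer holds for the Schatten $p$-norms exactly when $p\le2$.
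We do not claim that the constants $27$, $15$ and $3$ are optimal.
Our complexity bounds count subproblems rather than arithmetic operations, and we have not tested the methods numerically.

\appendix
\section{Appendix: Proofs}
We first compute the derivatives of $\Psi$ and estimate their cubic part.
We then prove the results in the order in which they were stated.

\subsection{Properties of spectral functions}
Let $\psi$ be symmetric and $\mathcal{C}^3$.
Let $X=\diag(\lambda)$ with $\lambda_1<\dots<\lambda_n$, and write $U=\diag(u)+W$, where $W$ has zero diagonal.
Put $q:=\nabla\psi(\lambda)$, and for $i\ne j$,
\[
a_{ij}(y):=\frac{\partial_i\psi(y)-\partial_j\psi(y)}{y_i-y_j},\qquad a_{ij}:=a_{ij}(\lambda),\qquad a'_{ij}[v]:=Da_{ij}(\lambda)[v].
\]
We also define
\[
E:=\sum_{i\ne j}a_{ij}\vert W_{ij}\vert^2,\qquad
\sigma_i:=\sum_{j,k\ne i}\frac{W_{ij}W_{jk}W_{ki}}{(\lambda_i-\lambda_j)(\lambda_i-\lambda_k)} .
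\]

\noindent\textbf{Derivative formulas.}
The Rayleigh--Schr\"odinger expansion \cite{Kato} of a simple eigenvalue is
\begin{align*}
\lambda_i(X+tU)={}&\lambda_i+tu_i+t^2\sum_{j\ne i}\frac{\vert W_{ij}\vert^2}{\lambda_i-\lambda_j}\\
&+t^3\Big(\sum_{j\ne i}\frac{(u_j-u_i)\vert W_{ij}\vert^2}{(\lambda_i-\lambda_j)^2}+\sigma_i\Big)+O(t^4).
\end{align*}
The quotient rule gives
\begin{equation}\label{eq:quot}
(\lambda_i-\lambda_j)\,a'_{ij}[v]=D^2\psi(\lambda)[e_i-e_j,v]-a_{ij}(v_i-v_j).
\end{equation}
Substitute the expansion into $\psi$, and combine the terms $(i,j)$ and $(j,i)$ using \eqref{eq:quot}.
We obtain the known formulas (cf. \cite{LS,Sendov})
\begin{align}
D^2\Psi(X)[U]&=D^2\psi(\lambda)[u]+E,\label{eq:D2}\\
D^3\Psi(X)[U]&=D^3\psi(\lambda)[u]+3\sum_{i\ne j}a'_{ij}[u]\vert W_{ij}\vert^2+6\sum_iq_i\sigma_i.\label{eq:D3}
\end{align}
For $z\in\R^n$, let $z[i,j,k]$ be the second divided difference of the values $z_i,z_j,z_k$ at the nodes $\lambda_i,\lambda_j,\lambda_k$.
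The product $W_{ij}W_{jk}W_{ki}$ is invariant under cyclic shifts, so
\begin{equation}\label{eq:dd}
\sum_iz_i\sigma_i=\frac13\sum_{i,j,k\ \mathrm{distinct}}z[i,j,k]\,W_{ij}W_{jk}W_{ki}.
\end{equation}
In particular, this sum vanishes when $z_i$ is an affine function of $\lambda_i$.

\medskip
\noindent\textbf{Two identities.}
Fix $i>j$, and put $\alpha:=e_i-e_j$, $\delta:=\lambda_i-\lambda_j$ and $y(s):=\lambda-s\delta\alpha$.
The point $y(1)$ is $\lambda$ with two entries exchanged.
By symmetry, $\iprods{\nabla\psi(y(1)),\alpha}=-\iprods{q,\alpha}$.
Integrating along the segment, and then differentiating in $\lambda$, gives
\begin{equation}\label{eq:avg}
a_{ij}=\frac12\int_0^1D^2\psi(y(s))[\alpha]\,ds,\qquad
a'_{ij}[v]=\frac12\int_0^1D^3\psi(y(s))[\alpha,\alpha,v(s)]\,ds,
\end{equation}
where $v(s):=v-s(v_i-v_j)\alpha$.
This vector is a convex combination of $v$ and a permutation of $v$, so $\norm{v(s)}\le\norm{v}$.
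If $\psi$ is convex, then $a_{ij}\ge0$, and hence $q_1\le\dots\le q_n$.

Next let $i<j<k$, and let $v$ satisfy $v_j-v_i=v_j-v_k=1$.
Differentiating the identity
\[
a_{ij}(y)(y_j-y_i)+a_{jk}(y)(y_k-y_j)=a_{ik}(y)(y_k-y_i)
\]
along $v$ gives
\begin{equation}\label{eq:three}
a_{jk}-a_{ij}=(\lambda_j-\lambda_i)a'_{ij}[v]+(\lambda_k-\lambda_j)a'_{jk}[v]-(\lambda_k-\lambda_i)a'_{ik}[v].
\end{equation}

\noindent\textbf{Smoothness.}
The function $\Psi$ is $\mathcal{C}^3$ on all Hermitian matrices (cf. \cite{Sylvester}); we include a short argument.
We have $q[i,j,k]=(a_{jk}-a_{ij})/(\lambda_k-\lambda_i)$.
By \eqref{eq:D2}--\eqref{eq:three}, the derivatives of $\Psi$ up to order three, at any matrix with simple spectrum in $[-r,r]$, are bounded by a constant $C_n$ times the $\mathcal{C}^3$-norm of $\psi$ on $[-r,r]^n$.
If $\psi$ is a symmetric polynomial, then $\Psi$ is a polynomial, and the bound extends to multiple eigenvalues.
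Approximating $\psi$ in $\mathcal{C}^3$ by symmetric polynomials therefore exhibits $\Psi$ as a local $\mathcal{C}^3$-limit of polynomials.

By continuity and unitary invariance, it suffices to prove our inequalities at diagonal matrices with simple spectrum.
In particular, \eqref{eq:D2} shows that $\Psi$ is convex when $\psi$ is.

\medskip
\noindent\textbf{Cutting the spectrum.}
For $i>k$, put $Y_{ik}:=W_{ik}/(\lambda_i-\lambda_k)$.
For $1\le m<n$, $s\in[\lambda_m,\lambda_{m+1}]$ and a Hermitian matrix $H$, define
\begin{align*}
c_m&:=\sum_{k\le m<i}\frac{\vert W_{ik}\vert^2}{\lambda_i-\lambda_k},\\
\theta_m(s;H)&:=\sum_{k\le m}(s-\lambda_k)\sum_{i,j>m}\overline{Y_{ik}}H_{ij}Y_{jk}
+\sum_{i>m}(\lambda_i-s)\sum_{k,l\le m}Y_{ik}H_{kl}\overline{Y_{il}} .
\end{align*}
Telescoping $q_i-q_k$ in the definition of $E$ gives
\begin{equation}\label{eq:E}
E=2\sum_{m=1}^{n-1}(q_{m+1}-q_m)c_m .
\end{equation}

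\begin{lemma}\label{le:cut}
\begin{itemize}
\item[$\mathrm{a)}$] For $s\in[\lambda_m,\lambda_{m+1}]$, we have $\vert\theta_m(s;H)\vert\le\opn{H}c_m$ and $\sum_i(\lambda_i-s)_+\sigma_i=\theta_m(s;W)$.
\item[$\mathrm{b)}$] Suppose that $\psi$ is convex and that, for some $\kappa\ge0$,
\begin{equation}\label{eq:corner}
\vert a_{m,m+1}-a_{m-1,m}\vert\le\kappa(q_{m+1}-q_{m-1})\qquad(1<m<n).
\end{equation}
Then $\vert\sum_iq_i\sigma_i\vert\le\kappa\opn{W}E$.
\end{itemize}
\end{lemma}

\begin{proof}
a) The inner sums in $\theta_m$ are quadratic forms in principal submatrices of $H$, and their coefficients are nonnegative. Hence
\[
\vert\theta_m(s;H)\vert\le\opn{H}\sum_{k\le m<i}\vert Y_{ik}\vert^2\big((s-\lambda_k)+(\lambda_i-s)\big)=\opn{H}c_m .
\]
Now apply \eqref{eq:dd} with $z_i=(\lambda_i-s)_+$.
A triple that lies on one side of the cut contributes nothing.
For $k\le m<i,j$, subtracting the affine data $\lambda-s$ shows that the divided difference is $(s-\lambda_k)/((\lambda_i-\lambda_k)(\lambda_j-\lambda_k))$.
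For $k,l\le m<i$, it is $(\lambda_i-s)/((\lambda_i-\lambda_k)(\lambda_i-\lambda_l))$.
The index that is alone on its side can occupy three positions, which cancels the factor $1/3$.
The resulting sum is $\theta_m(s;W)$.

b) Piecewise linear interpolation gives
\[
q_i=q_1+a_{12}(\lambda_i-\lambda_1)+\sum_{m=2}^{n-1}(a_{m,m+1}-a_{m-1,m})(\lambda_i-\lambda_m)_+ .
\]
The affine part contributes nothing to $\sum_iq_i\sigma_i$.
The point $\lambda_m$ belongs to two consecutive intervals, so part a) gives
\[
\Big\vert\sum_i(\lambda_i-\lambda_m)_+\sigma_i\Big\vert\le\opn{W}\min\{c_{m-1},c_m\}.
\]
By \eqref{eq:corner} and \eqref{eq:E},
\[
\Big\vert\sum_iq_i\sigma_i\Big\vert\le\kappa\opn{W}\sum_{m=2}^{n-1}\big[(q_m-q_{m-1})c_{m-1}+(q_{m+1}-q_m)c_m\big]\le\kappa\opn{W}E .
\]
This proves the lemma.\Eproof
\end{proof}

\subsection{Proof of Theorem \ref{th:transfer}: The dimension-free transfer}
By \eqref{eq:qsc} and \eqref{eq:avg}, for every $v$,
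\begin{equation}\label{eq:aprime}
\vert a'_{ij}[v]\vert\le M\norm{v}\,a_{ij}.
\end{equation}
Insert this into \eqref{eq:three}.
For $i<j<k$ we get
\[
\vert a_{jk}-a_{ij}\vert\le M\norm{v}\big[(q_j-q_i)+(q_k-q_j)+(q_k-q_i)\big]=2M\norm{v}(q_k-q_i).
\]
The choice $v=e_j$ gives \eqref{eq:corner} with $\kappa=2M$.
For the $\ell_\infty$-norm, the choice $v=\frac12(e_j-e_i-e_k)$ gives $\kappa=M$.

We have $\norm{u}\le\norm{U}$ and $\opn{W}\le2\opn{U}\le2\norm{U}$.
Bounding the three terms of \eqref{eq:D3} by \eqref{eq:qsc}, \eqref{eq:aprime} and Lemma \ref{le:cut}, respectively, we find
\[
\vert D^3\Psi(X)[U]\vert\le\norm{U}\big(MD^2\psi(\lambda)[u]+(3M+12\kappa)E\big).
\]
By \eqref{eq:D2}, this proves \eqref{eq:main} with $C=27$, and with $C=15$ for the $\ell_\infty$-norm.

Now let $\psi(y)=\sum_i\varphi(y_i)$.
Taylor's formula writes $q_i=\varphi'(\lambda_i)$ as an affine function of $\lambda_i$ plus $\int_{\lambda_1}^{\lambda_n}\varphi'''(s)(\lambda_i-s)_+ds$.
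By Lemma \ref{le:cut},
\[
\sum_iq_i\sigma_i=\sum_m\int_{\lambda_m}^{\lambda_{m+1}}\varphi'''(s)\,\theta_m(s;W)\,ds .
\]
For $k<i$, differentiating $a_{ik}=\int_0^1\varphi''((1-t)\lambda_k+t\lambda_i)dt$ gives
\[
a'_{ik}[u]=\int_{\lambda_k}^{\lambda_i}\varphi'''(s)\,\frac{(s-\lambda_k)u_i+(\lambda_i-s)u_k}{(\lambda_i-\lambda_k)^2}\,ds .
\]
So the middle term of \eqref{eq:D3} is $6\sum_m\int\varphi'''(s)\theta_m(s;\diag(u))ds$.
Since $\theta_m$ is linear in $H$, formulas \eqref{eq:D2}--\eqref{eq:D3} become
\begin{align*}
D^3\Psi(X)[U]&=\sum_i\varphi'''(\lambda_i)u_i^3+6\sum_m\int_{\lambda_m}^{\lambda_{m+1}}\varphi'''(s)\,\theta_m(s;U)\,ds,\\
D^2\Psi(X)[U]&=\sum_i\varphi''(\lambda_i)u_i^2+2\sum_m\int_{\lambda_m}^{\lambda_{m+1}}\varphi''(s)\,c_m\,ds .
\end{align*}
The bound $\vert\theta_m(s;U)\vert\le\opn{U}c_m$ gives $C=3$.\Eproof

\subsection{Proof of Theorem \ref{th:weak}a: The upper bound}
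By rescaling the argument of $\psi$, we may assume $M=1$.
By adding $\eta\norm{y}_2^2$ and letting $\eta\downarrow0$ at the end, we may assume that the Hessian is positive definite.
Local norms refer to $\psi$, and $\lesssim$ hides absolute constants.

\medskip
\noindent\textbf{Polarization.}
For all $y,v,w$,
\begin{equation}\label{eq:polar}
\vert D^3\psi(y)[v,v,w]\vert\le2\big(\norm{w}\vert v\vert_y^2+\norm{v}\vert v\vert_y\vert w\vert_y\big).
\end{equation}
To see this for nonzero $v,w$, use
\[
6tD^3\psi[v,v,w]=D^3\psi[v+tw]-D^3\psi[v-tw]-2t^3D^3\psi[w]
\]
with $t:=\min\{\norm{v}/\norm{w},\vert v\vert_y/\vert w\vert_y\}$.
By \eqref{eq:scl}, the right-hand side is at most $10\norm{v}\vert v\vert_y^2$ in absolute value, and \eqref{eq:polar} follows.

\medskip
\noindent\textbf{Two eigenvalues.}
Use the notation of \eqref{eq:avg}, and put $a:=a_{ij}$.
Since $\norm{\alpha}\le2$, the function $s\mapsto\ln\vert\alpha\vert_{y(s)}^2$ is $2\delta$-Lipschitz.
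Thus $a\ge\frac12\vert\alpha\vert_\lambda^2\int_0^1e^{-2\delta s}ds$, which gives
\begin{equation}\label{eq:alpha}
\vert\alpha\vert_\lambda^2\lesssim(1+\delta)a .
\end{equation}
We claim that
\begin{equation}\label{eq:aweak}
\vert a'_{ij}[v]\vert\lesssim\norm{v}\,a+\vert v\vert_\lambda\sqrt{a/(1+\delta)} .
\end{equation}
For $\delta\ge1$, this follows from \eqref{eq:quot}, \eqref{eq:alpha} and the Cauchy--Schwarz inequality.

For $\delta\le1$, we have $\vert\alpha\vert_{y(s)}^2\lesssim a$ on the whole segment.
By \eqref{eq:polar},
\[
\Big\vert\frac d{ds}\vert v\vert_{y(s)}\Big\vert\le2\vert v\vert_{y(s)}+\norm{v}\vert\alpha\vert_{y(s)} .
\]
Gr\"onwall's inequality gives $\vert v\vert_{y(s)}\lesssim\vert v\vert_\lambda+\norm{v}\sqrt a$.
The same bound holds for $\vert v(s)\vert_{y(s)}$, because $\vert v_i-v_j\vert\le2\norm{v}$.
Applying \eqref{eq:polar} to the second integrand in \eqref{eq:avg} now proves \eqref{eq:aweak}.

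\medskip
\noindent\textbf{Three eigenvalues.}
Let $i<j<k$, and put
\[
\Delta:=q_k-q_i,\qquad J:=\vert a_{jk}-a_{ij}\vert,\qquad t:=\min\{1,\lambda_k-\lambda_i\}.
\]
Use \eqref{eq:three} with $v:=\frac13((e_j-e_i)+(e_j-e_k))$.
Each of the three pairs has $\delta a\le\Delta$ and $\delta/(1+\delta)\le t$.
So \eqref{eq:aweak} gives
\[
J\lesssim\Delta+\vert v\vert_\lambda\sqrt{t\Delta}.
\]
By \eqref{eq:alpha}, $\vert v\vert_\lambda^2\lesssim\min\{a_{ij},a_{jk}\}+J+\Delta$.
Also $(\lambda_k-\lambda_i)\min\{a_{ij},a_{jk}\}\le\Delta$, so $t\vert v\vert_\lambda^2\lesssim J+\Delta$.
Hence $J\lesssim\Delta+\sqrt{\Delta(J+\Delta)}$, which forces $J\lesssim\Delta$.
Thus \eqref{eq:corner} holds with an absolute constant.

\medskip
\noindent\textbf{The three terms.}
By \eqref{eq:scl} and Lemma \ref{le:cut}, the first and last terms of \eqref{eq:D3} are $\lesssim\norm{U}D^2\Psi(X)[U]$.
For the middle term, \eqref{eq:aweak} and the Cauchy--Schwarz inequality give
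\[
\sum_{i\ne j}\vert a'_{ij}[u]\vert\vert W_{ij}\vert^2\lesssim\norm{u}E+\vert u\vert_\lambda\sqrt E\,\frn{W}\le(\norm{U}+\frn{U})D^2\Psi(X)[U].
\]
This proves part a).\Eproof

\subsection{Proof of Theorem \ref{th:weak}b: The lower bound}
We couple the mean of the eigenvalues to the gap of each of $m:=\lfloor n/2\rfloor$ pairs.
Each coupling is created at its own length scale.
The third derivative of $\psi$ then sees one coupling at a time, while that of $\Psi$ sees their sum.

Define orthonormal vectors and cubic forms by
\[
b_0:=\frac1{\sqrt{2m}}\sum_{i\le2m}e_i,\qquad b_k:=\frac{e_{2k}-e_{2k-1}}{\sqrt2},\qquad N_k(y):=\iprods{b_0,y}\iprods{b_k,y}^2
\]
for $1\le k\le m$.
Since $\vert\iprods{b_k,v}\vert\le\sqrt2\norm{v}_\infty$, we have $\vert D^3N_k[v]\vert\le9\norm{v}_\infty\norm{v}_2^2$.

\medskip
\noindent\textbf{Slow cutoffs.}
Fix a smooth $h:\R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$.
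For $\eta\in(0,1)$, put $\beta:=e^{-1/\eta}$ and $\zeta_r(y):=h(\eta\ln(\norm{y}_2/r))$, with $\zeta_r(0):=1$.
Then $\zeta_r=1$ for $\norm{y}_2\le\beta r$, and $\zeta_r=0$ for $\norm{y}_2\ge r$.
Moreover, $\vert D^j\zeta_r(y)[v]\vert\lesssim\eta\norm{v}_2^j/\norm{y}_2^j$ for $j=1,2,3$.

By the Leibniz rule, $D^3(\zeta_rN_k)[v]$ equals $\zeta_rD^3N_k[v]$ plus an error of size $\lesssim\eta\norm{v}_2^3$.
The error vanishes outside the shell $\beta r<\norm{y}_2<r$.
We take $\eta$ to be a small absolute multiple of $n^{-1/2}$, so that the error is at most $\norm{v}_\infty\norm{v}_2^2$.

\medskip
\noindent\textbf{The function.}
Let $\bar y_i:=10\lceil i/2\rceil$ for $1\le i\le n$.
Starting from $r_1:=1$, define
\[
\delta_k:=\beta r_k/2,\qquad\tilde r_k:=\delta_k/2,\qquad r_{k+1}:=\beta\tilde r_k .
\]
Let $\mathcal{P}_k$ be the set of the $2^k$ points $\bar y+\sum_{j=1}^k\pm\delta_jb_j$, and set
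\[
G_0(y):=\sum_{k=1}^m\Big[\sum_{z\in\mathcal{P}_{k-1}}(\zeta_{r_k}N_k)(y-z)-\sum_{z\in\mathcal{P}_k}(\zeta_{\tilde r_k}N_k)(y-z)\Big].
\]
The supports of the cutoffs are nested like a tree.
For $z\in\mathcal{P}_{k-1}$, the two balls of radius $\tilde r_k$ around $z\pm\delta_kb_k$ are disjoint, and $\zeta_{r_k}(\cdot-z)=1$ on both.
For $z\in\mathcal{P}_k$, we have $\zeta_{\tilde r_k}(\cdot-z)=1$ on the ball of radius $r_{k+1}$ around $z$.
Consequently, all the shells are pairwise disjoint, and the weights
\[
w_k(y):=\sum_{z\in\mathcal{P}_{k-1}}\zeta_{r_k}(y-z)-\sum_{z\in\mathcal{P}_k}\zeta_{\tilde r_k}(y-z)
\]
are nonnegative with $\sum_kw_k\le1$.
At every point, $D^3G_0[v]$ equals $\sum_kw_kD^3N_k[v]$ plus at most one error term. Therefore
\begin{equation}\label{eq:G3}
\vert D^3G_0(y)[v]\vert\le10\norm{v}_\infty\norm{v}_2^2 .
\end{equation}

The function $G_0$ is supported in the unit ball around $\bar y$.
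It is invariant under the exchanges $(2k-1,2k)$, which generate the stabilizer of $\bar y$.
The unit balls around the distinct permutations of $\bar y$ are disjoint.
Placing a permuted copy of $G_0$ in each gives a smooth, compactly supported, symmetric function $G$ that still satisfies \eqref{eq:G3}.

Put $\psi(y):=\frac12\norm{y}_2^2+\epsilon G(y)$, with $\epsilon>0$ so small that $\nabla^2\psi\succeq\frac12I$.
Then $\psi$ is $M$-self-concordant-like in the $\ell_\infty$-norm, with $M:=20\epsilon$.

\medskip
\noindent\textbf{The matrices.}
Let $\lambda:=\bar y+\sum_{k=1}^m\delta_kb_k$, whose entries are distinct, and let $X:=\diag(\lambda)$.
Write $\xi_k:=\iprods{b_k,y-\bar y}$.
Near $\lambda$, the cutoffs whose centers have only plus signs equal one, and all others vanish.
In that neighborhood,
\[
G(y)=\xi_0\sum_{k=1}^m(2\delta_k\xi_k-\delta_k^2),\qquad a_{2k-1,2k}(y)=1+2\epsilon\delta_k\xi_0/\xi_k .
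\]
Let $U$ consist of $m$ diagonal blocks $\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$, followed by a zero if $n$ is odd.
Then $u=\sqrt{2m}\,b_0$ and $a'_{2k-1,2k}[u]=2\epsilon\sqrt{2m}$.
Also $D^3\psi(\lambda)=0$, and every $\sigma_i$ vanishes.
By \eqref{eq:D2}--\eqref{eq:D3},
\[
D^2\Psi(X)[U]=4m,\qquad D^3\Psi(X)[U]=12\epsilon m\sqrt{2m}.
\]
Since $\frn{U}=2\sqrt m$, the ratio of the third derivative to the second is $\frac{3\sqrt2}{40}M\frn{U}\ge\frac1{10}M\frn{U}$.
This proves part b).

For the last assertion of the theorem, the upper bound follows from part a) and $\frn{U}\le\max\{1,n^{1/2-1/p}\}\norm{U}_p$.
The function of part b) is $M$-self-concordant-like in every $\ell_p$-norm, and its direction has $\frn{U}=m^{1/2-1/p}\norm{U}_p$.
This gives the lower bound for $p\ge2$.
For $p\le2$, restriction to diagonal matrices shows that the factor is at least one.\Eproof

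\subsection{Proof of Lemma \ref{le:basic} and Theorem \ref{th:basic}: Global linear convergence}
Write $x:=x^k$, let $z$ minimize $F$ over $\Omega$, and put
\[
\pi(s):=\iprods{\nabla f(x),s-x}+\tau\vert s-x\vert_x^2+g(s)-g(x).
\]
By Lemma \ref{le:model} and the convexity of $g$, we have $F(x^{k+1})\le F(x)+\tau\pi(s^k)$.
By the convexity of $f$ and Lemma \ref{le:model},
\[
f(z)-f(x)\ge\frac{f(x+\tau(z-x))-f(x)}\tau\ge\iprods{\nabla f(x),z-x}+\frac\tau3\vert z-x\vert_x^2 .
\]
Using the convexity of $g$ again, we get $\pi(s^k)\le\pi(x+\frac13(z-x))\le\frac13(F(z)-F(x))$.
This proves the lemma.

For Theorem \ref{th:basic}, apply the lemma in the norm $\opn{\Ac x}$ with $L=M_f$.
The set $\Omega$ is compact, contains $\xopt$, and has diameter $2R$.\Eproof

\subsection{Proof of Lemma \ref{le:round}: Rounding the operator norm}
Suppose that $Z_t\succ0$ and $\tr Z_t\le1$, which holds for $t=0$.
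Then $x^TQ_tx=\tr(Z_t(\Ac x)^2)$, so $Q_t\succ0$ and $x^TQ_tx\le\opn{\Ac x}^2$.

Put $\tilde A_l:=\sum_i(Q_t^{-1/2})_{li}A_i$.
Then $(d+1)S_t=I+\sum_l\tilde A_l^2\succ0$ and $\tr(Z_t\tilde A_l^2)=1$.
The Golden--Thompson inequality, $\tr e^{H+H'}\le\tr(e^He^{H'})$ for Hermitian $H,H'$ \cite{Bhatia}, gives $\tr Z_{t+1}\le\tr(Z_tS_t)\le1$.
This continues the induction and proves the upper bound of the lemma.
It also gives
\begin{equation}\label{eq:logsum}
\sum_{t<T}\ln S_t=\ln Z_T-\ln Z_0\preceq(\ln n)I .
\end{equation}

Fix $x\ne0$, and let $\xi$ be a unit eigenvector of $(\Ac x)^2$ with eigenvalue $\Lambda:=\opn{\Ac x}^2$.
Since $\Ac x=\sum_l(Q_t^{1/2}x)_l\tilde A_l$, the Cauchy--Schwarz inequality gives
\[
\Lambda\xi\xi^*\preceq(\Ac x)^2\preceq(d+1)(x^TQ_tx)S_t .
\]
Hence $\Lambda\,\xi^*S_t^{-1}\xi\le(d+1)x^TQ_tx$.
By Jensen's inequality,
\[
\ln\Lambda\le\ln\big((d+1)x^TQ_tx\big)+\xi^*(\ln S_t)\xi .
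\]
Average over $t$, and use \eqref{eq:logsum} and the concavity of the logarithm.
We obtain $\Lambda\le n^{1/T}\,x^TQx/2\le x^TQx$.\Eproof

\subsection{Proof of Theorem \ref{th:fast}: The accelerated rate}
Since $\gamma\le1/4$ and $\varepsilon\le V$, the definition of $K$ gives
\[
\chi^{2/3}\le K\le1+\chi^{2/3}\ln(4V/\varepsilon),\qquad t_K\le3\rho^2/\varepsilon .
\]
Put $\delta:=\rho^2/(25K^2)$, so that $\sqrt{2\delta}\le r_0/4$.
Define
\[
\Phi_k:=t_k(F(x^k)-F^\star)+\tfrac12\vert v^k-\xopt\vert^2 .
\]
We prove by induction that, for $0\le k\le K$,
\begin{equation}\label{eq:pot}
\Phi_k+\frac12\sum_{j<k}\vert v^{j+1}-v^j\vert^2\le(1+k/K)\rho^2 .
\end{equation}
For $k=0$ this follows from \eqref{eq:V}.
Suppose that it holds up to some $k<K$.
Then $v^0,\dots,v^k$ and their convex combination $x^k$ lie in $\dom g$, within distance $2\rho$ of $\xopt$.

\medskip
\noindent\textbf{The inner loop.}
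Let $P:=P_k+t_kg(x^k)$, and let $\hat v$ be its global minimizer.
Since $t_k=(1-\gamma)t_{k+1}$, convexity gives
\begin{equation}\label{eq:sand}
t_{k+1}F(\gamma v+(1-\gamma)x^k)\le P(v)-\tfrac12\vert v-v^k\vert^2\le t_kF(x^k)+\gamma t_{k+1}F(v).
\end{equation}
With \eqref{eq:V}, this yields $P(v^k)-P(\hat v)\le t_{k+1}V\le3\rho^2V/\varepsilon=e^\ell\delta$.

By Theorem \ref{th:transfer}, the smooth part of $P$ is self-concordant-like in $\vert\cdot\vert$, with constant $\gamma M_f\le1/r_0$.
By Lemma \ref{le:basic}, each run in Step 2 minimizes $P$ over its ball to accuracy $\delta$.
Since $P$ is $1$-strongly convex, the output lies within $\sqrt{2\delta}\le r/4$ of the minimizer over that ball.

It follows that the stopping test succeeds once $r\ge4\vert\hat v-v^k\vert$.
Whenever it succeeds, the minimizer over the ball is interior, and so equals $\hat v$.
Therefore $P(v^{k+1})\le P(\hat v)+\delta$ and $\vert v^{k+1}-\hat v\vert\le\sqrt{2\delta}$.
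The last radius satisfies
\begin{equation}\label{eq:rad}
r\le\max\{r_0,8\vert\hat v-v^k\vert\}\le2r_0+8\vert v^{k+1}-v^k\vert .
\end{equation}

\noindent\textbf{The outer loop.}
Strong convexity gives $P(\hat v)+\frac12\vert\hat v-\xopt\vert^2\le P(\xopt)$.
Apply the left inequality of \eqref{eq:sand} at $v^{k+1}$, and the right one at $\xopt$. We obtain
\[
t_{k+1}(F(x^{k+1})-F^\star)+\tfrac12\vert\hat v-\xopt\vert^2+\tfrac12\vert v^{k+1}-v^k\vert^2\le\Phi_k+\delta .
\]
In particular, $\vert\hat v-\xopt\vert\le2\rho+\sqrt{2\delta}$.
Replacing $\hat v$ by $v^{k+1}$ therefore increases the left-hand side by at most $2\rho\sqrt{2\delta}+3\delta$.
Since $2\rho\sqrt{2\delta}+4\delta\le\rho^2/K$, inequality \eqref{eq:pot} holds for $k+1$.
At $k=K$ it gives $F(x^K)-F^\star\le2\rho^2/t_K\le\varepsilon$.

\medskip
\noindent\textbf{The number of steps.}
The radii double, so outer iteration $k$ uses at most $14\ell r/r_0$ steps, where $r$ is its last radius.
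By \eqref{eq:pot} and the Cauchy--Schwarz inequality, $\sum_k\vert v^{k+1}-v^k\vert\le2\rho\sqrt K$.
By \eqref{eq:rad}, the total number of steps is at most
\[
14\ell\big(2K+16\chi^{1/3}\sqrt K\big)\le252\,\ell K=O\big(\chi^{2/3}\ln^2(\chi V/\varepsilon)\big).
\]
Finally, $\chi^{2/3}=O(1+\min\{n,d\}^{1/3}(MR)^{2/3})$.\Eproof

\subsection{Proof of Corollary \ref{co:op}: Operator-norm approximation}
Replace every matrix by its dilation, whose largest eigenvalue is its operator norm.
Take $g=0$, $x^0=0$, and
\[
\psi(y):=\mu\ln\sum_ie^{y_i/\mu},\qquad\mu:=\frac{\varepsilon\opn{B}}{2\ln n}.
\]
In the $\ell_\infty$-norm, this function is $1$-Lipschitz and $(2/\mu)$-quasi-self-concordant.
Moreover, $0\le f(x)-\opn{B+\Ac x}\le\frac\varepsilon2\opn{B}$.

The function $f$ is coercive, and a minimizer satisfies $\opn{B+\Ac\xopt}\le f(0)\le2\opn{B}$.
So we may take $R=3\opn{B}$ and $V=2\rho$, which gives $MR=12\varepsilon^{-1}\ln n$.
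Theorem \ref{th:fast}, applied with accuracy $\frac\varepsilon2\opn{B}$, proves the claim.\Eproof

\end{document}
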